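# SHORT PROOFS OF THE STRENGTH BOUND FOR 0–1 COVERING PROBLEMS AND OF ITS APPLICATION TO SYMMETRIC UNCROSSABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Bertsimas and Teo showed that, for 0–1 covering problems with nonnegative matrix and costs, the worst-case ratio of a generic primal-dual algorithm is at most the largest strength of the valid inequalities it uses. We prove this theorem in full from one cost identity and one observation about reverse deletion, without the induction over residual instances. We also give a short proof of their principal strength estimate, the upper bound $2(1-1/l)$ for symmetric 0–1 uncrossable functions with $l$ minimal sets. Both proofs streamline known ideas, and neither introduces a new method.

---

Many approximation algorithms for covering problems raise dual variables, select the elements that become tight, and then discard unnecessary elements in reverse order. Bertsimas and Teo (1998) described these algorithms in terms of valid inequalities. The *strength* of an inequality is the largest factor by which a minimal solution can exceed its right-hand side. Their main result, Theorem 1 of that paper, bounds the approximation ratio by the largest strength encountered.

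We know of two approaches to the theorem in this generality. The original proof is a backward induction on the stage. It compares a truncated solution, a reduced cost vector and a tail of the dual objective, and it asserts without proof that the truncated solutions are minimal. Bar-Yehuda and Rawitz (2005) write the algorithm recursively, argue by induction on the recursion, and relate it to the local ratio technique (Bar-Yehuda and Even 1985, Bar-Yehuda 2000). For hitting set and network design problems there is also the direct argument of Goemans and Williamson (1997). It exchanges the order of summation and uses the fact that the output minimally augments every intermediate solution. Danciu and Ibrahimpur (2026, Lemmas 3.2 and 3.3) give a recent instance.

To apply the theorem one must estimate a strength. The longest such argument in Bertsimas and Teo is their Theorem 8, on uncrossable functions, which uses induction with several graph contractions. The estimate goes back to Williamson et al. (1995), who uncross witness sets into a laminar family and count degrees in its tree. Nutov (2023) obtains laminarity by minimizing the sizes of the witnesses, for a wider class of set families.

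This note contains two proofs.

1. We prove the main theorem directly, including the minimality assertion. The proof is simpler than the two inductive ones. Its ideas, however, are those of the Goemans–Williamson argument and of the local ratio decomposition. Measured against that argument in the special cases it covers, our proof is only a compression, and we do not claim that it is substantially simpler.
2. We prove the estimate for symmetric 0–1 uncrossable functions without induction, repeated uncrossing, or a case analysis of edge positions.

Section 1 treats the main theorem, Section 2 treats uncrossable functions, and Section 3 records which hypotheses were used.

## 1. THE PRIMAL-DUAL BOUND FOR COVERING PROBLEMS

Let $A\geqslant 0$ and $c\geqslant 0$, and put

$$IZ=\min\{cx: Ax\geqslant b,\ x\in\{0,1\}^n\},\qquad Z=\min\{cx: Ax\geqslant b,\ x\geqslant 0\}.$$

We identify subsets of $N=\{1,\dots,n\}$ with their incidence vectors, and call a set *feasible* if its vector satisfies $Ax\geqslant b$. Because $A\geqslant0$, supersets of feasible sets are feasible. To exclude trivial instances, assume that $N$ is feasible and $\emptyset$ is not.

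Before stage $r$ the algorithm has fixed a set $P_r$ of variables at 1. The *solutions* of the residual instance $IP_r$ are the sets $X\subseteq N\setminus P_r$ for which $P_r\cup X$ is feasible. A solution is *minimal* if it ceases to be a solution when any one element is removed.

**Algorithm $\mathcal{PD}$** (Bertsimas and Teo)

*Step 1.* **Initialization:** Put $r=1$, $P_1=\emptyset$ and $c^1=c$.

*Step 2.* **Choice of an inequality:** Take an inequality $\alpha^r x\geqslant\beta^r$ satisfied by all solutions of $IP_r$, with $\beta^r>0$ and $\alpha^r_i=0$ for $i\in P_r$. Put

$$y_r=\min\{c^r_i/\alpha^r_i:\ \alpha^r_i>0\},$$

and let $k(r)$ be an index attaining the minimum.

*Step 3.* **Update:** Put $P_{r+1}=P_r\cup\{k(r)\}$ and $c^{r+1}=c^r-y_r\alpha^r$. If $P_{r+1}$ is infeasible, increase $r$ and return to Step 2. Otherwise put $t=r$.

*Step 4.* **Reverse deletion:** Start with $X=P_{t+1}$. For $r=t,\dots,1$, remove $k(r)$ from $X$ if the remaining set is feasible.

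*Step 5.* **Output:** Return the incidence vector $x^H$ of $X$, with cost $Z_H=cx^H$.

The coefficients of $\alpha^r$ may have either sign. At least one is positive, since $N\setminus P_r$ solves $IP_r$ and $\beta^r>0$. The requirement $\beta^r>0$ is implicit in the definition of strength.

**Definition 1.** The strength of the inequality used at stage $r$ is

$$\lambda_r=\max\{\alpha^r w/\beta^r:\ w\text{ is a minimal solution of }IP_r\}.$$

Write $\lambda=\max_r\lambda_r$, which is at least 1 by validity, and

$$(LP_D)\qquad Z_D=\min\{cx:\ \alpha^r x\geqslant\beta^r\ (r=1,\dots,t),\ x\geqslant0\}.$$

**Theorem 1** (Bertsimas and Teo, Theorem 1). *For a 0–1 covering problem with $A,c\geqslant0$, Algorithm $\mathcal{PD}$ returns a feasible $x^H$ with*

$$Z_H\leqslant\lambda\sum_{r=1}^t y_r\beta^r\leqslant\lambda Z_D. \tag{1}$$

*Consequently:*

(a) $Z_H\leqslant\lambda\, IZ$.

(b) *If $Ax\geqslant b$, $x\geqslant0$ implies every chosen inequality, then $Z_H\leqslant\lambda Z$.*

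**Proof.** The set $X$ stays feasible throughout Step 4. Consider it just after $k(r)$ has been examined. It still contains $P_r$. Each of its other elements could not be removed from an earlier superset of $X$, and so cannot be removed from $X$. Thus $X\setminus P_r$ is a minimal solution of $IP_r$. All later deletions occur in $P_r$, where $\alpha^r$ vanishes, so

$$\alpha^r x^H\leqslant\lambda\beta^r. \tag{2}$$

Adding the cost updates gives, for every vector $x$,

$$cx=c^{t+1}x+\sum_{r=1}^t y_r\,\alpha^r x. \tag{3}$$

The ratio test keeps all $c^r$ and $y_r$ nonnegative. It also reduces the cost of $k(r)$ to zero, and later stages leave that coordinate unchanged. Hence $c^{t+1}x^H=0$, and (2) and (3) give the first inequality of (1). For $x$ feasible in $(LP_D)$, identity (3) gives $cx\geqslant\sum_r y_r\beta^r$, which is the second.

If $Y$ is any feasible set, then $Y\setminus P_r$ solves $IP_r$. As $\alpha^r$ vanishes on $P_r$, the vector of $Y$ satisfies $\alpha^r x\geqslant\beta^r$. So $Z_D\leqslant IZ$, proving (a). The hypothesis of (b) gives $Z_D\leqslant Z$. □

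**Remark 1.** Identity (3) and $c^{t+1}\geqslant0$ also show that $y$ is feasible for the dual of $(LP_D)$.

**Remark 2.** Bertsimas and Teo word Step 4 differently. They always retain $k(t)$, and they remove $k(r)$ when the surviving later elements form a *minimal* solution of $IP_r$. The two versions make the same decisions. Ours retains $k(t)$ because $P_t$ is infeasible. When it removes $k(r)$, the later survivors form a minimal solution, by the first paragraph of the proof. When it retains $k(r)$, they do not form a solution at all.

**Remark 3.** Any proof must use the order of deletion, since minimality of the output is not enough. Take the constraints $x_1+x_2\geqslant1$ and $x_3\geqslant1$, with $c=(0,1,2)$. Use in turn the inequalities $x_1+x_2\geqslant1$, $x_2+x_3\geqslant1$ and $x_3\geqslant1$. Each has strength 1 at its stage, and the elements are selected in the order $1,2,3$. Reverse deletion returns the optimum $\{1,3\}$, of cost 2. Forward deletion returns the minimal solution $\{2,3\}$, of cost 3.

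## 2. STRENGTH FOR SYMMETRIC UNCROSSABLE FUNCTIONS

Let $G=(V,E)$ be an undirected graph with nonnegative edge costs. An edge *crosses* $S\subseteq V$ if exactly one of its ends is in $S$, and $\delta(S)$ is the set of such edges. We describe a 0–1 function $f$ on subsets of $V$ by the family $\mathcal F=\{S:f(S)=1\}$. We assume that $\mathcal F$ is nonempty, that $V\notin\mathcal F$, and that $\mathcal F$ is

- *symmetric*: if $S\in\mathcal F$, then $V\setminus S\in\mathcal F$;
- *uncrossable*: if $S,T\in\mathcal F$ intersect, then $S\cap T,\ S\cup T\in\mathcal F$ or $S\setminus T,\ T\setminus S\in\mathcal F$.

The covering problem, assumed feasible, is

$$(UC)\qquad \min\{cx:\ x(\delta(S))\geqslant1\ (S\in\mathcal F),\ x\in\{0,1\}^E\}.$$

Let $Z_{UC}$ be the value of its relaxation with $x\geqslant0$. We say that $T$ *splits* $S$ if both $S\cap T$ and $S\setminus T$ are nonempty.

**Lemma 1.** *Let $\mathcal F$ be symmetric and uncrossable. If $T\in\mathcal F$ splits $S\in\mathcal F$, then $\mathcal F$ has members $Q\subsetneq S$ and $R\subseteq V\setminus S$, one inside $T$ and the other outside $T$.*

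**Proof.** According to which alternative of uncrossability holds, take $(Q,R)=(S\cap T,\ V\setminus(S\cup T))$ or $(Q,R)=(S\setminus T,\ T\setminus S)$. □

Let $S_1,\dots,S_l$ be the inclusion-minimal members of $\mathcal F$. By Lemma 1, no member of $\mathcal F$ splits any $S_j$. In particular, the $S_j$ are pairwise disjoint.

**Theorem 2** (Bertsimas and Teo, Theorem 8). *For symmetric uncrossable $\mathcal F$ as above, the inequality*

$$\sum_{j=1}^l x(\delta(S_j))\geqslant l \tag{4}$$

*has strength at most $2(1-1/l)$.*

**Proof.** Let $F$ be a minimal solution, with $m\geqslant1$ edges. By minimality, every $e\in F$ has a *witness*: a member of $\mathcal F$ crossed by $e$ and by no other edge of $F$. Choose a witness of least cardinality for each edge. Number the edges $e_1,\dots,e_m$ so that their witnesses satisfy $|W_1|\leqslant\dots\leqslant|W_m|$.

*No witness splits an earlier one.* Suppose that $W_j$ splits $W_i$ with $i<j$, and take $Q\subsetneq W_i$ and $R$ from Lemma 1, as constructed in its proof. An edge crossing $Q$ or $R$ crosses $W_i$ or $W_j$, so only $e_i$ and $e_j$ can do so in $F$. Neither edge joins $Q$ to $R$, for it would then cross both witnesses. Since $Q$ and $R$ are disjoint and both must be crossed, each is crossed by exactly one of $e_i,e_j$. So $Q$ is a witness for one of them, although $|Q|<|W_i|\leqslant|W_j|$. This is a contradiction.

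*The solution shrinks to a tree.* Put two nodes in the same class if they belong to exactly the same sets $W_j$. By the previous paragraph, the class of a node is determined by the first $W_i$ that contains it, or by there being none. So there are at most $m+1$ classes. Shrink each class to a point. The edge $e_j$ is still the only edge of $F$ crossing $W_j$, so it is not a loop and lies on no cycle. An acyclic graph with $m$ edges and at most $m+1$ nodes is a tree.

*Degree count.* No witness splits any $S_j$, so each $S_j$ lies in one class. Let $M$ be the set of these classes, so that $|M|\leqslant l$. Deleting $e_i$ from the tree leaves two components, which must be $W_i$ and $V\setminus W_i$. Every leaf class is therefore a member of $\mathcal F$. It thus contains some $S_j$ and belongs to $M$. In a tree the numbers $\deg U-2$ sum to $-2$, and here they are nonnegative outside $M$. As the $S_j$ are disjoint,

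$$\sum_{j=1}^l|F\cap\delta(S_j)|\leqslant\sum_{U\in M}\deg U\leqslant2|M|-2\leqslant2l-2.\qquad\square$$

**Corollary 1.** *Let $\mathcal F$ be symmetric and uncrossable, with $l$ minimal members. If Algorithm $\mathcal{PD}$ uses at each stage inequality (4) for the family of sets not yet crossed, then $Z_H\leqslant2(1-1/l)Z_{UC}$.*

**Proof.** The instance $IP_r$ is the covering problem for the nonempty family $\mathcal F_r=\{S\in\mathcal F:\delta(S)\cap P_r=\emptyset\}$. This family is symmetric. It is uncrossable because an edge crossing neither $S$ nor $T$ crosses none of their intersection, union and differences. Its minimal members are disjoint and each contains some $S_j$, so there are at most $l$ of them. Theorem 2 gives $\lambda_r\leqslant2(1-1/l)$. The chosen inequality has zero coefficients on $P_r$ and is a sum of constraints of $(UC)$, so Theorem 1(b) applies. □

**Remark 4.** Bertsimas and Teo state that the strength *is* $2(1-1/l)$. This should be read as a worst-case value. It is attained for the spanning tree problem, where $l=|V|$. On the other hand, let $G$ consist of two disjoint edges, and let $\mathcal F$ contain every set crossed by an edge. Then $l=4$ and the strength is 1.

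**Remark 5.** Witness sets are due to Williamson et al. (1995), and the degree count is the one used there and in Goemans and Williamson (1995). The choice of smallest witnesses appears in Nutov (2023, Lemma 7). We save work in two places. Symmetry turns Nutov's four edge configurations into the single observation that no edge of $F$ joins $Q$ to $R$. Counting classes then shows that $F$ itself becomes a tree. This avoids both an auxiliary tree whose degrees must be compared with those of $F$, and the induction in Nutov's Lemma 8. His result covers families that need not be symmetric, with the bound $2l-1$, and ours does not.

## 3. CONCLUDING REMARKS

The proofs of (1) and of Theorem 1(a) use the matrix $A$ only to know that supersets of feasible sets are feasible. They therefore apply to any upward-closed family of feasible sets. Since (2) holds with $\lambda_r$ in place of $\lambda$, they also give the stagewise bound $Z_H\leqslant\sum_r\lambda_r y_r\beta^r$. In Theorem 2, uncrossability enters only through Lemma 1, which is applied once to minimal sets and once to smallest witnesses.
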